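# Learning Interaction Kernels under Arbitrarily Biased and Dependent Observation Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the interaction kernel of a diffusive particle system can be learned from positions whose errors have a fixed size, an unknown law, and arbitrary bias and dependence across times and particles. The errors must be independent of the dynamics and either bounded, with any bound, or sub-Gaussian below an explicit scale. For kernels with Gaussian decay, three frames at fixed times determine the kernel in every dimension, with an unknown initial law and no identifiability hypothesis. A minimum-distance estimator is uniformly consistent as the number $N$ of particles grows. For a dictionary and a finite-dimensional family of initial laws, its squared coefficient error is $O(1/N)$ at almost every parameter, which is the rate for exact trajectories. The same rate holds for bounded long-range dictionaries when the initial law is known and the errors are small. A tail condition is necessary: under moment bounds alone, consistency from fixed frames fails at every positive error level.

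**Keywords:** Interacting particle systems, interaction-kernel learning, dependent observation errors, blind deconvolution, identifiability.

## 1. Introduction

Interaction kernels are inferred from tracked positions of cells, animals, or robots, and tracking errors are seldom white. Camera drift affects all particles at once, a misplaced marker biases a whole trajectory, and smoothing filters correlate successive frames. Such errors can resemble motion caused by the interaction, yet most recovery guarantees assume exact positions (Lu et al., 2019; Belomestny et al., 2024; Wei and Lu, 2026). We ask whether the kernel can be learned consistently when the errors keep a fixed size and nothing is known about their bias or dependence.

A first approach averages the errors. This works for centered errors that are independent or mixing along a refining observation grid (Gloter and Jacod, 2001; Jacod et al., 2017; Messenger and Bortz, 2022b). The closest work to ours is the mesh-free weak-form regression of [MF26], which builds on Messenger and Bortz (2022a). It allows arbitrary bias and dependence, provided that the errors are independent of the dynamics and have second moments of order $\sigma_{\rm obs}^2$. Assuming identifiability of a continuum design, it bounds the squared coefficient error by a multiple of
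$$\sigma^2/N+(\Delta t)^{2p}+\Delta t/P+\sigma_{\rm obs}^2 .$$
The first three terms decrease with more particles, frames, and sampled pairs. No amount of data reduces the last one.

A second approach is deconvolution with an unknown error law. Its identification results rely on structure in the errors, such as symmetry (Delaigle and Hall, 2016) or independence between blocks of coordinates (Kotlarski, 1967; Gassiat et al., 2022; Capitao-Miniconi et al., 2024). In our problem the blocks are frames, and their errors need not be independent. In image processing, Lane and Bates (1987) observed that the complex zeros of a transform can separate the factors of a convolution. To use that idea here, one must show that the zeros determine the kernel, and do so stably.

We place the structural assumptions on the dynamics and restrict only the tails of the errors. Our contributions are:

- We prove that three noisy frames identify any Lipschitz kernel with Gaussian decay, including every compactly supported Lipschitz kernel. The kernel, initial law, and joint error law are all unknown and nonparametric. The resulting estimator is uniformly consistent under bounded errors of any size (Theorem 1).
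- For a dictionary and a finite-dimensional family of initial laws, we obtain squared coefficient error $O(1/N)$ at almost every parameter. The bound has no additive term for observation errors or time discretization. We also treat bounded long-range dictionaries (Theorem 2).
- We show that the tail condition cannot be replaced by the second-moment condition of [MF26], or by any fixed moment condition, and that the sub-Gaussian scale must be restricted (Theorem 3).

To our knowledge, these are the first consistency results for interaction kernels under non-vanishing errors with unrestricted bias and dependence.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\gamma_t$ for the $N(0,tI_d)$ density. The dot product is extended bilinearly to complex vectors. The Laplace transform of a measure or function is $\mathcal L\mu(\xi):=\int e^{\xi\cdot x}\mu(dx)$. Positive constants $c,C$ may change from line to line and never depend on $N$.

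## 2. Methodology

We average exponential test functions over the observed trajectories. The errors enter these averages through one unknown factor, which we fit together with the kernel.

### 2.1 Particle Model and Inverse Problem

Consider particles in $\mathbb R^d$ satisfying
$$dX_i(t)=\frac1N\sum_{j\ne i}K^\star(X_i(t)-X_j(t))\,dt+\sigma\,dW_i(t),\qquad i=1,\dots,N, \tag{1}$$
with known $\sigma>0$ and i.i.d. initial positions of law $\rho_0$. Fix times $0\le t_1<\dots<t_n\le T$ and put $D=nd$. We observe
$$Y_i=\mathbf X_i+\varepsilon_i\in\mathbb R^D,\qquad \mathbf X_i:=(X_i(t_1),\dots,X_i(t_n)). \tag{2}$$
The array $(\varepsilon_i)_{i\le N}$ is independent of the dynamics. It may be deterministic and may change with $N$.

Let $\nu_N:=N^{-1}\sum_i\delta_{\varepsilon_i}$, and write $|e|_*:=\max_j|e_j|$ for $e\in(\mathbb R^d)^n$. For $\kappa>0$ and $B>1$, define a class of probability laws and an exceptional probability by
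$$\mathcal N_{\kappa,B}:=\Big\{\nu:\int e^{|e|_*^2/(2\kappa^2)}\nu(de)\le B\Big\},\qquad \delta_{\rm obs}:=\mathbb P(\nu_N\notin\mathcal N_{\kappa,B}). \tag{3}$$
If $|\varepsilon_i|_*\le r$, then $\delta_{\rm obs}=0$ for *every* $\kappa$, with $B=e^{r^2/(2\kappa^2)}$. If $\mathbb Ee^{|\varepsilon_i|_*^2/(2\kappa^2)}\le B_0$ for all $i$, then $\delta_{\rm obs}\le B_0/B$.

For fixed $\ell>0$ and $\Lambda>1$, the classes of short-range kernels and initial laws are
$$\mathcal K:=\big\{K:\operatorname{Lip}(K)\le\Lambda,\ |K(x)|\le\Lambda e^{-|x|^2/(2\ell^2)}\big\},\qquad \mathcal P:=\Big\{\rho:\int e^{|x|^2/(2\ell^2)}\rho(dx)\le\Lambda\Big\}. \tag{4}$$
Kernels need not be radial, odd, or gradients.

### 2.2 Regression with Exponential Tests

**Observed discrepancy.** A candidate kernel $K$ and initial law $\rho$ define the McKean–Vlasov process
$$d\bar X(t)=b_t(\bar X(t))\,dt+\sigma\,dW(t),\qquad b_t=K*\rho_t,\quad \rho_t=\operatorname{Law}(\bar X(t)),\quad\bar X(0)\sim\rho. \tag{5}$$
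Let $\bar{\mathbf X}$ collect its $n$ frames. For $\xi\in\mathbb C^D$, set
$$L_{K,\rho}(\xi):=\mathbb Ee^{\xi\cdot\bar{\mathbf X}},\qquad \widehat L_N(\xi):=\frac1N\sum_{i=1}^Ne^{\xi\cdot Y_i}. \tag{6}$$
Lemma 4 shows that $\widehat L_N$ is within $O(N^{-1/2})$ of $L_{K^\star,\rho_0}\,\mathcal L\nu_N$ in the norm
$$\|F\|_{\mathcal H}^2:=\int_{\mathbb C^D}|F(\xi)|^2e^{-|\xi|^3}\,d\xi. \tag{7}$$
In particular, at a zero of $L_{K^\star,\rho_0}$ the observed average is $O(N^{-1/2})$ for every admissible error array.

**Dictionary representation.** Given atoms $\Phi_1,\dots,\Phi_M$, write $K_\theta=\sum_m\theta_m\Phi_m$. In this case we take the initial law from a finite-dimensional family $(\rho^\beta)$, such as Gaussian mixtures. The parameter $\vartheta=(\theta,\beta)$ ranges over a compact set $\Theta$, and $L_\vartheta:=L_{K_\theta,\rho^\beta}$.

**Defining the estimators.** We take measurable minimizers
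$$
\begin{aligned}
(\hat K,\hat\rho,\hat\nu)&\in\operatorname*{argmin}_{\mathcal K\times\mathcal P\times\mathcal N_{\kappa,B}}\big\|\widehat L_N-L_{K,\rho}\,\mathcal L\nu\big\|_{\mathcal H},\\
(\hat\vartheta,\hat\nu)&\in\operatorname*{argmin}_{\Theta\times\mathcal N_{\kappa,B}}\big\|\widehat L_N-L_\vartheta\,\mathcal L\nu\big\|_{\mathcal H}.
\end{aligned}\tag{8}
$$
They exist because the losses are continuous on compact metric spaces (Lemma 4).

**Computational cost.** Monomials are orthogonal for (7), so the squared loss is a weighted sum of squared moment discrepancies. Each empirical moment costs $O(N)$, and the minimization over $\nu$ is convex. The remaining minimization is not convex, and we make no claim about its cost.

## 3. Main Recovery Results

The formal conditions are Assumptions A1–A3 in Appendix A. For three frames $0<t_1<t_2<t_3$, define
$$\kappa_*^2:=\frac{\sigma^4t_1^2}{6(\ell^2+\sigma^2t_3)}. \tag{9}$$
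This threshold does not depend on $d$, $\Lambda$, or $B$. The condition $\kappa<\kappa_*$ therefore admits bounded errors of any size.

**Theorem 1 (Kernel recovery from three frames).** *Let $n=3$, $t_1>0$, and $\kappa<\kappa_*$.*

*(i) **Identifiability.** If two triples in $\mathcal K\times\mathcal P\times\mathcal N_{\kappa,B}$ satisfy $L_{K,\rho}\,\mathcal L\nu=L_{\tilde K,\tilde\rho}\,\mathcal L\tilde\nu$, then $K=\tilde K$.*

*(ii) **Uniform consistency.** There is a function $\Omega$, depending only on $d,\sigma,t_1,t_2,t_3,\ell,\Lambda,\kappa,B$, with $\Omega(s)\to0$ as $s\downarrow0$ and with the following property. Under Assumptions A1–A2, for every $K^\star\in\mathcal K$ and $\delta\in(0,1)$,*
$$\|\hat K-K^\star\|_\infty\le\Omega\Big(\frac1{N\delta}\Big)$$
*with probability at least $1-\delta-\delta_{\rm obs}$.*

Letting $B$ increase sufficiently slowly with $N$ gives consistency without knowing a bound on the errors. It also gives consistency whenever $\sup_{N,i}\mathbb Ee^{|\varepsilon_i|_*^2/(2\kappa^2)}<\infty$.

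**Theorem 2 (Coefficient recovery at the parametric rate).** *Under Assumptions A1–A3, in each case below there is a constant $C$ such that, for all $N$ and $\delta\in(0,1)$,*
$$|\hat\vartheta-\vartheta^\star|^2\le\frac{C}{N\delta}\qquad\text{with probability at least }1-\delta-\delta_{\rm obs}. \tag{10}$$
*The constant may depend on $\vartheta^\star$ and the fixed quantities, but not on the error array.*

*(i) **Short-range dictionary.** Suppose $|\Phi_m(x)|\le Ce^{-|x|^2/(2\ell^2)}$ for every $m$. Let $n=3$, $t_1>0$, and $\kappa<\kappa_*$. Then (10) holds for Lebesgue-almost every $\vartheta^\star\in\Theta$.*

*(ii) **Bounded dictionary.** Suppose $\rho_0$ is known and, for every $u\ne0$, the field $K_u*\rho_0$ is not $\rho_0$-almost everywhere constant. There is $\Delta_0>0$ such that the following holds for the two frames $0$ and $\Delta t$, with any fixed $\Delta t\in(0,\Delta_0]$. For almost every $\theta^\star\in\Theta$, there is $\kappa_0>0$, independent of $N$, such that (10) holds whenever $\kappa\le\kappa_0$.*

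The order $1/N$ is optimal. Even for exact continuous trajectories, Girsanov's theorem bounds the relative entropy between two coefficient vectors by $CN|\theta-\tilde\theta|^2$, so Le Cam's two-point bound applies.

The proof has three parts.

1. A particle far from the population moves almost freely, so its observed increments reveal the increments of the errors. The deviation from free motion has Gaussian decay, and a uniqueness theorem in the style of Hardy (1933) turns this approximation into an exact identity. This step is related to identification at infinity in econometrics (Chamberlain, 1986).
2. The remaining ambiguity acts like an offset that is constant in time. We remove it using paths that leave the population quickly and then return, in analogy with high-velocity inverse scattering (Enss and Weder, 1995). The limit gives a functional equation of the type studied by Kotlarski (1967).
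3. If the parametric rate failed, the transform of the error law would cancel every pole of a logarithmic derivative $\partial_uL_\vartheta/L_\vartheta$. An analogue of Nevanlinna's lemma on the logarithmic derivative, applied in the parameter, controls the growth of the product at almost every $\vartheta$. The first two parts can then be linearized, which gives a contradiction.

## 4. Examples and Limits of Recovery

### 4.1 Models Covered

Gaussian mixtures with mean zero, positive weights, and covariance eigenvalues in $(0,\ell^2)$ satisfy Assumption A3(ii) on any open parameter set where the components are distinct and cannot be relabeled. Their scores grow at most quadratically. The parametrization and its derivative are injective because distinct Gaussian densities are linearly independent over the polynomials.

The ten-dimensional model of [MF26] has Gaussian-localized atoms and a Gaussian-mixture initial law. Theorem 1 applies to it under any bounded errors, and Theorem 2(i) applies at almost every parameter of that model.

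Theorem 2(ii) covers the five bounded atoms of its one-dimensional dictionary: the regularized Newtonian atom $x/(|x|+\varepsilon_K)$ and four atoms $xe^{-|x|/r}$. Indeed, let $\rho_0$ be a Gaussian mixture and suppose $K_u*\rho_0$ is constant. The limits at $\pm\infty$ force both the Newtonian coefficient and the constant to vanish. Fourier transformation then gives $u=0$. The sixth atom is linear and is not covered.

### 4.2 Necessity of a Tail Condition

**Theorem 3 (Failure of recovery).** *Fix any finite set of frames.*

*(i) **Large sub-Gaussian errors.** Let $K,\tilde K\in\mathcal K$, $\rho_0\in\mathcal P$, and $\kappa^2>\ell^2+\sigma^2T$. There are error arrays for $K$ and for $\tilde K$, satisfying Assumption A2 and $\sup_{N,i}\mathbb Ee^{|\varepsilon_i|_*^2/(2\kappa^2)}<\infty$, that give the data the same law for every $N$.*

*(ii) **Small errors with moment bounds.** Let $\rho_0\in\mathcal P$ be a known Gaussian law, and let $\Phi\in\mathcal K\setminus\{0\}$, $a\ge2$, and $\sigma_{\rm obs}>0$. There are $\theta\ne0$ and laws $\nu,\nu_\theta$ on $\mathbb R^D$, with $a$-th moments at most $\sigma_{\rm obs}^a$, such that no estimator of the coefficient is consistent in both of the following models: $K^\star=\theta\Phi$ with $\varepsilon_i$ i.i.d. of law $\nu$, and $K^\star=0$ with $\varepsilon_i$ i.i.d. of law $\nu_\theta$.*

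When $t_1$ is comparable to $T=t_3$ and $\ell^2\lesssim\sigma^2T$, part (i) shows that (9) is sharp up to a constant factor. Part (ii) shows that, for fixed frames, some error floor is unavoidable under the assumption of [MF26].

## 5. Conclusion

Bias and dependence in light-tailed observation errors do not prevent recovery of a short-range interaction kernel. Three frames identify the kernel, and finite-dimensional models retain the rate available from exact trajectories at almost every parameter. The modulus in Theorem 1 and the constants in Theorem 2 come from compactness and are not explicit. Rates with a nonparametric initial law, kernels of linear growth, and efficient algorithms remain open.

## Appendix A. Detailed Assumptions

The dimension, frames, model classes, and constants $\sigma,\ell,\Lambda,\kappa,B$ are fixed as $N$ grows.

**Assumption A1 (Particle system).** The initial positions are i.i.d. with law $\rho_0\in\mathcal P$. They are independent of the independent standard Brownian motions $W_i$. The kernel $K^\star$ is bounded and Lipschitz, and $\sigma>0$ is known.

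**Assumption A2 (Observation errors).** The array $(\varepsilon_i)_{i\le N}$ is independent of $(X_i(0),W_i)_{i\le N}$.

**Assumption A3 (Dictionary model).**

(i) **Atoms.** The functions $\Phi_1,\dots,\Phi_M:\mathbb R^d\to\mathbb R^d$ are bounded, Lipschitz, and linearly independent.

(ii) **Initial laws.** The map $\beta\mapsto\rho^\beta$ is real-analytic from an open set $O\subset\mathbb R^{M'}$ into $L^2(\mathbb R^d)\cap L^1(e^{|x|^2/(2\ell^2)}dx)$. It is injective and has injective derivative. Each $\rho^\beta$ is a probability density with mean zero, and
$$|\nabla_\beta\rho^\beta(x)|\le C_\beta(1+|x|)^{C_\beta}\rho^\beta(x).$$
A known initial law corresponds to $M'=0$.

(iii) **Realizability.** The set $\Theta\subset\mathbb R^M\times O$ is compact, and $(K^\star,\rho_0)=(K_{\theta^\star},\rho^{\beta^\star})$ for some $\vartheta^\star=(\theta^\star,\beta^\star)\in\Theta$.

The mean-zero condition fixes the origin, since a common translation of the particles cannot be distinguished from a constant error. In the dictionary model we enlarge $\Lambda$ as needed, which does not affect (9).

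## Appendix B. Proofs of Theorems 1–3 and Supporting Results

We divide all positions by $\sigma$ and assume $\sigma=1$. This replaces $\ell,\kappa$ by $\ell/\sigma,\kappa/\sigma$. It also changes $\Lambda$ and the scale of the weight in (7), neither of which matters below.

### B.1 Finite-Particle Residual Estimate

Write $G_t:=\mathcal L\rho_t$. For $\rho_0\in\mathcal P$ and real $k$, Jensen's and Young's inequalities give
$$e^{-C|k|}\le G_0(k)\le\Lambda e^{\ell^2|k|^2/2}. \tag{11}$$
Since $\bar X(t)-\bar X(0)-W(t)$ is bounded,
$$G_t(k)=G_0(k)\exp\big(t|k|^2/2+O(|k|)\big). \tag{12}$$
Young's inequality also gives
$$|\mathcal L\nu(\xi)|\le B\exp\Big(\frac{\kappa^2}2\Big(\sum_j|\operatorname{Re}\xi_j|\Big)^2\Big),\qquad\nu\in\mathcal N_{\kappa,B}. \tag{13}$$
Thus the candidate transforms in (8) are entire and share a bound $Ce^{C|\xi|^2}$. For such functions, pointwise convergence implies convergence in $\mathcal H$. Conversely, convergence of entire functions in $\mathcal H$ implies locally uniform convergence, by the mean-value inequality.

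**Lemma 4 (Continuity and residual bound).** *Equip $\mathcal K$ with the uniform norm, and equip $\mathcal P$ and $\mathcal N_{\kappa,B}$ with weak convergence. Both parameter sets in (8) are compact, and the candidate transforms depend continuously on the parameters in $\mathcal H$. Under Assumptions A1–A2, on the event $\{\nu_N\in\mathcal N_{\kappa,B}\}$,*
$$\mathbb E\Big[\big\|\widehat L_N-L_{K^\star,\rho_0}\mathcal L\nu_N\big\|_{\mathcal H}^2\,\Big|\,(\varepsilon_i)\Big]\le\frac CN,$$
*uniformly over either model class.*

*Proof.* Compactness follows from the Arzelà–Ascoli and Prokhorov theorems. Couple two solutions of (5) with the same Brownian motion and optimally coupled initial values. Grönwall's inequality bounds their expected uniform distance by $C(\|K-\tilde K\|_\infty+\mathcal W_1(\rho,\tilde\rho))$. Weak and Wasserstein convergence agree on $\mathcal P$. The uniform exponential moments now give pointwise convergence of the transforms, and hence convergence in $\mathcal H$.

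Let $\bar X_i$ be the independent copies of (5) driven by $X_i(0)$ and $W_i$. For Lipschitz kernels and initial laws with bounded fourth moments, synchronous coupling gives
$$\sup_{i,\,t\le T}\mathbb E|X_i(t)-\bar X_i(t)|^4\le C/N^2. \tag{14}$$
This is the strong propagation-of-chaos lemma of [MF26, Appendix C], which follows the method of Sznitman (1991).

Condition on the errors and write $L=L_{K^\star,\rho_0}$. The residual at $\xi$ is
$$\frac1N\sum_ie^{\xi\cdot\varepsilon_i}\big(e^{\xi\cdot\mathbf X_i}-e^{\xi\cdot\bar{\mathbf X}_i}\big)+\frac1N\sum_ie^{\xi\cdot\varepsilon_i}\big(e^{\xi\cdot\bar{\mathbf X}_i}-L(\xi)\big).$$
The second sum has independent centered terms, so its second moment is at most $N^{-1}\mathcal L\nu_N(2\operatorname{Re}\xi)L(2\operatorname{Re}\xi)$. Since $|\mathbf X_i-\bar{\mathbf X}_i|\le C$,
$$\big|e^{\xi\cdot\mathbf X_i}-e^{\xi\cdot\bar{\mathbf X}_i}\big|\le|\xi|e^{C|\xi|}\,|\mathbf X_i-\bar{\mathbf X}_i|\,e^{\operatorname{Re}\xi\cdot\bar{\mathbf X}_i}.$$
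Cauchy–Schwarz, (13), and (14) bound the second moment of the first sum by $Ce^{C|\xi|^2}/N$. Integration against $e^{-|\xi|^3}$ completes the proof. ∎

### B.2 Analytic Dependence on the Parameters

For a finite complex measure $\mu$, let $\mathbb W_\mu$ be Wiener measure with initial measure $\mu$. For a bounded continuous complex drift $b$, define a complex measure on paths $Z$ by
$$\mathsf P[\mu,b]:=\exp\Big(\int_0^Tb_t(Z_t)\cdot dZ_t-\frac12\int_0^Tb_t(Z_t)\cdot b_t(Z_t)\,dt\Big)\mathbb W_\mu .$$
For a probability law $\mu$ and real $b$, this is the law of the diffusion with drift $b$. Taking the modulus of the exponential gives
$$|\mathsf P[\mu,b]|\le e^{T\|b\|_\infty^2/2}\,\mathsf P[|\mu|,\operatorname{Re}b]. \tag{15}$$
Let $L[\mu,b]$ be the Laplace transform of the frames under $\mathsf P[\mu,b]$.

In this subsection Assumption A3 holds. A dot denotes the derivative in a real direction $u=(\dot\theta,\dot\beta)$ at a real parameter.

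**Lemma 5 (Holomorphic extension).** *Near each real parameter, the maps $\vartheta\mapsto(\rho_t)\in C([0,T];L^1\cap L^2)$, $\vartheta\mapsto b\in C_b$, and $\vartheta\mapsto L_\vartheta(\xi)$ extend holomorphically, with $|L_\vartheta(\xi)|\le Ce^{C|\xi|^2}$. Moreover,*
$$\dot b_t=K_{\dot\theta}*\rho_t+K_\theta*\dot\rho_t.$$
*For complex $|z|\le1$, set $\mu^z=\rho_0+z\dot\rho_0$ and $b^z=b+z\dot b$, and let $\mu_t^z$ be the marginals of $\mathsf P[\mu^z,b^z]$. The derivatives of $L[\mu^z,b^z]$ and $\mu_t^z$ at $z=0$ are $\dot L$ and $\dot\rho_t$. For real $k$,*
$$\int e^{k\cdot x}\big(|\mu_t^z|+|\dot\rho_t|\big)(dx)\le Ce^{C|k|}G_t(k). \tag{16}$$

*Proof.* By Itô's formula, the marginals solve
$$\rho_t=\gamma_t*\rho^\beta-\int_0^t\nabla\cdot\big[\gamma_{t-s}*\big(\rho_s\,(K_\theta*\rho_s)\big)\big]\,ds. \tag{17}$$
We have $\|\nabla\gamma_t\|_1\le Ct^{-1/2}$. With the bounded drift frozen, Picard iteration gives a solution in $C([0,T];L^1\cap L^2)$. The singular Grönwall inequality gives uniqueness among bounded families of measures, so the marginals belong to this space. The same inequality gives uniqueness for the nonlinear equation in this space.

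Equation (17) is a continuous polynomial equation in $(\rho,\theta,\rho^\beta)$. Its derivative in $\rho$ is the identity plus a Volterra operator with kernel bounded by $C(t-s)^{-1/2}$, and is therefore invertible. The holomorphic implicit function theorem extends $\rho$, and hence $b=K_\theta*\rho$.

The functional $L[\mu,b](\xi)$ is linear in $\mu$ and holomorphic along complex lines in $b$. By (15), it is bounded by $Ce^{C|\xi|^2}$ when $b$ ranges over a bounded set and $\mu$ over a bounded set of the space in A3(ii). It is thus holomorphic, and $L[\rho^\beta,b]$ extends $L_\vartheta$. The same argument applies to bounded functions of $Z_t$. The chain rule gives the stated derivatives.

For (16), note that $|\mu^z|\le Ce^{|x|}\rho_0$. Split $\int e^{k\cdot x+|x|}\rho_0(dx)$ at $|x|=2\ell^2(1+|k|)$. The inner part is at most $Ce^{C|k|}G_0(k)$. The outer part is at most $\Lambda$, which satisfies the same bound by (11). Now (15) and (12) give the bound for $\mu_t^z$. Cauchy's formula on $|z|=1$ gives it for $\dot\rho_t$. ∎

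Call a real parameter $\vartheta$ *regular* if
$$\int_{\mathbb C^D}\Big|\frac{\nabla_\vartheta L_\vartheta(\xi)}{L_\vartheta(\xi)}\Big|^{1/2}\frac{d\xi}{(1+|\xi|)^{2D+3}}<\infty. \tag{18}$$

**Lemma 6 (Logarithmic derivative).** *Almost every parameter is regular.*

*Proof.* We use Jensen's formula and Landau's lemma (Titchmarsh, 1986, Section 3.9, Lemma α). Suppose $F$ is holomorphic on $|s-s_0|\le\varrho$ and $|F|<e^S|F(s_0)|$ there, with $S>1$. Then $F$ has at most $S/\log2$ zeros $s_j$ in $|s-s_0|\le\varrho/2$, and
$$\Big|\frac{F'(s)}{F(s)}-\sum_j\frac1{s-s_j}\Big|\le\frac{CS}\varrho\qquad\text{for }|s-s_0|\le\varrho/4.$$
The integral of $|s-s_j|^{-1/2}$ over a real segment $I$ in the last disc is bounded independently of $s_j$. Hence $\int_I|F'/F|^{1/2}\le C_\varrho S$.

Take a real cube $Q$ of half-side $r$ such that Lemma 5 applies on the concentric polydisc of radius $10r$. Let $R\ge1$ and $|\xi|\le R$. Apply the preceding estimate, with $\varrho=8r$, to $\vartheta\mapsto L_\vartheta(\xi)$ on each coordinate segment of $Q$. We may take $S=CR^2-\log|L_{\vartheta_0}(\xi)|$, where $\vartheta_0$ is any point of the segment. Average over $\vartheta_0$ and integrate over the other coordinates to obtain
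$$\int_Q\Big|\frac{\nabla_\vartheta L_\vartheta(\xi)}{L_\vartheta(\xi)}\Big|^{1/2}d\vartheta\le C\int_Q\big(CR^2-\log|L_\vartheta(\xi)|\big)\,d\vartheta .$$
For real $\vartheta$, the function $\log|L_\vartheta|$ is subharmonic and vanishes at $0$. Its integral over $\{|\xi|\le R\}$ is therefore nonnegative. The integral of the left side over this ball is thus at most $CR^{2D+2}$. Summing over dyadic $R$ shows that the expression in (18) is integrable over $Q$. Countably many such cubes cover the parameter space. ∎

**Lemma 7 (Consequence of instability).** *Let $\vartheta^\star$ be regular, let $L=L_{\vartheta^\star}$, and let $\vartheta_j\to\vartheta^\star$ with $\vartheta_j\ne\vartheta^\star$. Suppose that $V_j,\tilde V_j$ are entire, $\tilde V_j\to V$ locally uniformly, and*
$$\|L_{\vartheta_j}\tilde V_j-LV_j\|_{\mathcal H}=o(|\vartheta_j-\vartheta^\star|).$$
*Then, for some unit direction $u$, the function $H:=V\dot L/L$ is entire and*
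$$|H(\xi)|\le C(1+|\xi|)^{4D+6}\sup_{|\zeta-\xi|\le1}|V(\zeta)|. \tag{19}$$

*Proof.* Pass to a subsequence on which $(\vartheta_j-\vartheta^\star)/|\vartheta_j-\vartheta^\star|\to u$. Put $H_j=(V_j-\tilde V_j)/|\vartheta_j-\vartheta^\star|$. The hypothesis gives $LH_j\to V\dot L$ locally uniformly.

Since $L\not\equiv0$, around any point there are affine coordinates $(\zeta_1,\zeta')$ in which $L$ has no zero on some set $\{|\zeta_1|=r,\ |\zeta'|\le r'\}$. The functions $H_j$ converge uniformly on this set. By the maximum principle, they converge uniformly on $\{|\zeta_1|\le r,\ |\zeta'|\le r'\}$. Their limit $H$ is therefore entire.

Since $|H|^{1/2}$ is subharmonic,
$$|H(\xi)|^{1/2}\le C\int_{|\zeta-\xi|\le1}|V(\zeta)|^{1/2}\,|\dot L(\zeta)/L(\zeta)|^{1/2}\,d\zeta.$$
Now (18) gives (19). ∎

### B.3 Distant and Fast Particles

In Sections B.3 and B.4 we use three frames $0<t_1<t_2<t_3=T$, and all kernels and atoms are short-range. Use the coordinates $\xi=(k-\eta_1,\eta_1-\eta_2,\eta_2)$, so that
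$$\xi\cdot\bar{\mathbf X}=k\cdot\bar X(t_1)+\eta_1\cdot(\bar X(t_2)-\bar X(t_1))+\eta_2\cdot(\bar X(t_3)-\bar X(t_2)).$$
The vector $\eta=(\eta_1,\eta_2)$ is always real. Let $h$ be the piecewise-linear path with $h(t_1)=0$ and slope $\eta_j$ on $(t_j,t_{j+1})$. Note that $L(k,0)=G_{t_1}(k)$. For real $k$, define
$$\Psi(k,\eta):=\frac{L(k,\eta)}{L(k,0)}\exp\Big(-\frac12\int_{t_1}^T|h'|^2dt\Big). \tag{20}$$
For a unit vector $\omega$ and real $k,p$, define
$$J_t(x):=\int_0^\infty\omega\cdot b_t(x+r\omega)\,dr,\qquad f:=e^{J_{t_1}}\rho_{t_1},\qquad q:=(\omega\cdot b_T)e^{-J_T},$$
$$\Pi_\omega(k,p):=\frac{\mathcal Lf(k-p)\,\mathcal Lq(p)}{G_{t_1}(k)}. \tag{21}$$
In the dictionary model, a superscript $z$ means that an object is built from $(\mu^z,b^z)$. A dot on it means $\partial_z$ at zero, which agrees with the earlier notation by Lemma 5.

**Lemma 8 (Asymptotics of the transform).** *Let $K\in\mathcal K$ and $\rho_0\in\mathcal P$.*

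*(i) For every $\eta$ and all real $k$,*
$$|\Psi(k,\eta)-1|\le C_\eta\exp\big(-\kappa_*^2|k|^2+C_\eta|k|\big).$$
*In the dictionary model, $|\dot\Psi(k,\eta)|$ satisfies the same bound.*

*(ii) The function $\Psi$ determines $\Pi_\omega$ for every $\omega$. In the dictionary model, $\dot\Psi\equiv0$ implies $\dot\Pi_\omega\equiv0$.*

*Proof.* All bounds below are uniform in $|z|\le1$. Outside the dictionary model, take $(\mu^z,b^z)=(\rho_0,b)$.

**Step 1: Decay of the drift.** For every real $\lambda$, we have $e^{-|x-y|^2/(2\ell^2)}\le e^{\ell^2|\lambda|^2/2-\lambda\cdot(x-y)}$. Integrate this in $y$ and use (11), (12), and (16) to obtain
$$|b^z_t(x)|\le C\exp\big(-\lambda\cdot x+\tfrac12(2\ell^2+T)|\lambda|^2+C|\lambda|\big). \tag{22}$$
Taking $\lambda=x/(2\ell^2+T)$ gives $|b_t^z(x)|\le Ce^{-c|x|^2}$. Thus $J_t^z$ is bounded and continuous, $\partial_\omega J_t^z=-\omega\cdot b_t^z$, and $q^z$ has Gaussian decay.

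**Step 2: Path representation.** Let $W$ be a Brownian motion started from zero at time $t_1$, and set $Z_t=x+h(t)+W_t$. The Markov property and the Cameron–Martin formula give
$$\mathcal L\mu_{t_1}^z(k)\,\Psi^z(k,\eta)=\int e^{k\cdot x}U^z(x,\eta)\,\mu_{t_1}^z(dx),\qquad U^z:=\mathbb Ee^{S}. \tag{23}$$
Here $S=S_1+S_2$, with
$$S_1=\int_{t_1}^Tb_t^z(Z_t)\cdot h'(t)\,dt,\qquad S_2=\int_{t_1}^Tb^z_t(Z_t)\cdot dW_t-\frac12\int_{t_1}^Tb^z_t(Z_t)\cdot b^z_t(Z_t)\,dt.$$
Put $W^*=\sup_t|W_t|$. Parametrizing each segment of $h$ by arclength yields
$$|S_1|\le C\int_{\mathbb R}e^{-c(|r|-W^*)_+^2}\,dr\le C(1+W^*).$$
The real and imaginary parts of the stochastic integral have bounded quadratic variation. Hence $\mathbb Ee^{2|S|}\le C$, uniformly in $x$ and $\eta$.

**Step 3: Distant particles.** Fix $\eta$ and put $v=3(\ell^2+T)$. The inequality $|e^S-1|\le|S|e^{|S|}$ and Itô's isometry give $|U^z-1|\le C_\eta\sup_t(\mathbb E|b_t^z(Z_t)|^2)^{1/2}$. We have $(\mathbb Ee^{-2\lambda\cdot W_t})^{1/2}\le e^{(T-t_1)|\lambda|^2}$ and $2\ell^2+3T-2t_1\le v-t_1$. Therefore (22) implies
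$$|U^z(x,\eta)-1|\le C_\eta\exp\big(-\lambda\cdot x+\tfrac12(v-t_1)|\lambda|^2+C_\eta|\lambda|\big).$$

Let $E^z(k):=\int e^{k\cdot x}(U^z-1)\,d\mu_{t_1}^z$. Choose $\lambda=\alpha k$ with $\alpha=t_1/v\in(0,1)$. Jensen's inequality and (11) give
$$G_0((1-\alpha)k)\le G_0(k)^{1-\alpha}\le e^{C|k|}G_0(k).$$
Using (16) and (12), we obtain
$$\frac{|E^z(k)|}{G_{t_1}(k)}\le C_\eta\exp\Big(\frac{|k|^2}2\big[(v-t_1)\alpha^2+t_1(1-\alpha)^2-t_1\big]+C_\eta|k|\Big).$$
The bracket equals $-t_1^2/v=-2\kappa_*^2$. Since $\Psi-1=E^0/G_{t_1}$, this proves the first bound in (i). For the second, use
$$\dot\Psi=\frac{\dot E}{G_{t_1}}-(\Psi-1)\frac{\dot G_{t_1}}{G_{t_1}},$$
together with Cauchy's estimate for $\dot E$ and (16) for $\dot G_{t_1}$.

**Step 4: Fast excursions.** Fix $y\in\mathbb R^d$, and choose $\eta_R$ so that $h(t_2)=R\omega$ and $h(T)=y$. As $R\to\infty$, we have $|h(t)|\to\infty$ for each $t\in(t_1,T)$. Hence $S_2\to0$ in $L^2$.

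On the first segment substitute $r=R(t-t_1)/(t_2-t_1)$. On the second substitute $r=R(T-t)/(T-t_2)$. With $\omega_R=\omega-y/R$, the two contributions to $S_1$ are
$$\int_0^R\omega\cdot b^z_{t(r)}(x+r\omega+W_{t(r)})\,dr\quad\text{and}\quad-\int_0^R\omega_R\cdot b^z_{t(r)}(x+y+r\omega_R+W_{t(r)})\,dr.$$
For fixed $r$, the times $t(r)$ tend to $t_1$ and $T$, respectively. Continuity and Gaussian decay of $b^z$ allow dominated convergence along each path. Thus
$$S_1\to J^z_{t_1}(x)-J^z_T(x+y+W_T)\quad\text{almost surely.}$$
By the uniform integrability in Step 2,
$$U^z(x,\eta_R)\to e^{J_{t_1}^z(x)}g^z(x+y),\qquad g^z:=\gamma_{T-t_1}*e^{-J_T^z},$$
and the convergence is bounded.

For fixed real $k$ and small $|z|$, the factor $\mathcal L\mu^z_{t_1}(k)$ is bounded away from zero. Equation (23) gives
$$\Psi^z(k,\eta_R)\to\Psi^z_\infty(k,y):=\frac1{\mathcal L\mu_{t_1}^z(k)}\int e^{k\cdot x}g^z(x+y)\,f^z(dx).$$
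Since $\partial_\omega g^z=\gamma_{T-t_1}*q^z$, Fubini's theorem yields
$$\int e^{p\cdot y}\,\omega\cdot\nabla_y\Psi^z_\infty(k,y)\,dy=e^{(T-t_1)|p|^2/2}\,\Pi^z_\omega(k,p).$$
At $z=0$, this shows that $\Psi$ determines $\Pi_\omega$. All these expressions are holomorphic in $z$, with bounds uniform near zero. By Cauchy's formula, $\partial_z$ commutes with the limit, the $y$-derivative, and the integral. This proves the last claim. ∎

**Lemma 9 (Hardy-type uniqueness).** *Let $F$ be entire on $\mathbb C^d$, with $|F(k)|\le C(1+|k|)^Ce^{C|\operatorname{Re}k|^2}$. If $|F(k)|\le Ce^{-c|k|^2}$ on $\mathbb R^d$, then $F\equiv0$.*

*Proof.* For a real unit vector $\omega$, write $F(s\omega)F(-s\omega)=\phi(s^2)$. Then $\phi$ is entire of exponential type, is polynomially bounded on $\mathbb R$, and satisfies $|\phi(w)|\le Ce^{-2cw}$ for $w>0$.

A nonzero entire function of exponential type with $\int_{\mathbb R}\log^+|\phi|/(1+w^2)\,dw<\infty$ also satisfies $\int_{\mathbb R}\log^-|\phi|/(1+w^2)\,dw<\infty$ (Koosis, 1988, Section III.G). Here the latter integral diverges, so $\phi\equiv0$. Thus $F$ vanishes on every real line through the origin, and hence everywhere. ∎

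**Lemma 10 (Backward uniqueness).** *Let $w\in C([0,t_1];H^{-1})\cap L^2(0,t_1;L^2)$ solve $\partial_tw=\frac12\Delta w-\nabla\cdot F$, where $\|F_t\|_2\le C\|w_t\|_2$. If $w_{t_1}=0$, then $w_0=0$.*

*Proof.* We use the following result (Bardos and Tartar, 1973; Temam, 1997, Section III.6). Let $A$ be a strictly positive self-adjoint operator on a Hilbert space $\mathsf H$. If $w\in L^2(s,t;D(A))\cap H^1(s,t;\mathsf H)$ satisfies $\|w'+Aw\|\le C\|A^{1/2}w\|$ and $w(t)=0$, then $w\equiv0$.

For almost every $s$ we have $w_s\in L^2$. The energy estimate for the heat equation then gives $w\in L^2(s,t_1;H^1)\cap H^1(s,t_1;H^{-1})$. Apply the result with $\mathsf H=H^{-1}$ and $A=(1-\Delta)/2$, and let $s\downarrow0$. ∎

### B.4 Global and Infinitesimal Identifiability

We use two consequences of the model. First, $\rho_{t_1}$ has an almost everywhere positive density, by Girsanov's theorem. Second, convolution with $\rho_t$ is injective on functions with Gaussian decay, because $G_t>0$ on $\mathbb R^d$. In particular, if $\omega\cdot K\not\equiv0$, then $q\not\equiv0$, and $\mathcal Lq$ is nonzero on a dense subset of $\mathbb R^d$. When $K\ne0$, this applies to every $\omega$ outside a proper subspace.

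**Proposition 11 (Global identifiability).** *Under the hypotheses of Theorem 1(i), $K=\tilde K$. If the two models come from parameters $\vartheta,\tilde\vartheta$ under Assumption A3 and $\theta\ne0$, then $\vartheta=\tilde\vartheta$.*

*Proof.* By symmetry we may assume $K\ne0$.

**Step 1: Removing the errors.** Write $V=\mathcal L\nu$ and $\tilde V=\mathcal L\tilde\nu$. Fix $\eta$ and set
$$F_1(k)=V(k,\eta)\tilde V(k,0),\qquad F_2(k)=\tilde V(k,\eta)V(k,0).$$
Divide the identity $LV=\tilde L\tilde V$ at $(k,\eta)$ by the same identity at $(k,0)$. For real $k$, this gives $\Psi F_1=\tilde\Psi F_2$. By Lemma 8(i) and (13),
$$|F_1-F_2|=|(\tilde\Psi-1)F_2-(\Psi-1)F_1|\le C_\eta\exp\big(-(\kappa_*^2-\kappa^2)|k|^2+C_\eta|k|\big).$$
The bound (13) also gives the complex growth condition of Lemma 9. Thus $F_1=F_2$. These functions are positive on $\mathbb R^d$, so $\Psi=\tilde\Psi$. Lemma 8(ii) gives $\Pi_\omega=\tilde\Pi_\omega$.

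**Step 2: Recovering the kernel.** Choose $\omega$ with $\omega\cdot K\not\equiv0$. On $\mathbb R^d$, set
$$a_1=\log(\tilde G_{t_1}/G_{t_1}),\qquad a_2=\log(\mathcal L\tilde f/\mathcal Lf).$$
By (21), $a_1(k)-a_2(k-p)$ does not depend on $k$ whenever $\mathcal Lq(p)\ne0$. By density, $\nabla a_1(k)=\nabla a_2(k-p)$ for all $k,p$. Both gradients therefore equal a constant vector $m$. Since $a_1(0)=0$, we have $a_1(k)=m\cdot k$ and $a_2(k)=m\cdot k+a_0$.

Uniqueness of Laplace transforms gives
$$\tilde\rho_{t_1}=\rho_{t_1}(\cdot-m),\qquad\tilde f=e^{a_0}f(\cdot-m).$$
Positivity of $\rho_{t_1}$ and continuity of $J_{t_1}$ imply $\tilde J_{t_1}=J_{t_1}(\cdot-m)+a_0$. Differentiating along $\omega$ gives $\omega\cdot(\tilde K-K)*\tilde\rho_{t_1}=0$, so $\omega\cdot(\tilde K-K)=0$. The admissible directions span $\mathbb R^d$, and hence $K=\tilde K$.

**Step 3: Recovering the parameter.** Under Assumption A3, linear independence gives $\theta=\tilde\theta$. By translation invariance of (17), $w_t=\tilde\rho_t-\rho_t(\cdot-m)$ solves the equation in Lemma 10 with
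$$F_t=w_t\,b_t(\cdot-m)+\tilde\rho_t\,(K*w_t).$$
Here $\|F_t\|_2\le(\|K\|_\infty+\|\tilde\rho_t\|_2\|K\|_2)\|w_t\|_2$. Thus $\tilde\rho_0=\rho_0(\cdot-m)$. Both laws have mean zero, so $m=0$ and $\beta=\tilde\beta$. ∎

**Proposition 12 (Infinitesimal identifiability).** *In the setting of Theorem 2(i), let $\theta\ne0$ and $V=\mathcal L\nu$ with $\nu\in\mathcal N_{\kappa,B}$. If $H=V\dot L/L$ is entire and satisfies (19), then $u=0$.*

*Proof.* Fix $\eta$. The entire function
$$F(k):=H(k,\eta)V(k,0)-H(k,0)V(k,\eta)$$
satisfies the growth condition of Lemma 9, by (13) and (19). For real $k$,
$$F(k)=V(k,\eta)V(k,0)\,\dot\Psi(k,\eta)/\Psi(k,\eta).$$
The function $\Psi(\cdot,\eta)$ is positive, continuous, and tends to one at infinity. Lemma 8(i), (13), and $\kappa<\kappa_*$ therefore show that $F$ has Gaussian decay on $\mathbb R^d$. Hence $F\equiv0$, so $\dot\Psi\equiv0$ and $\dot\Pi_\omega\equiv0$.

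Choose $\omega$ with $\omega\cdot K_\theta\not\equiv0$, and set $a_1=\dot G_{t_1}/G_{t_1}$ and $a_2=\mathcal L\dot f/\mathcal Lf$. Logarithmic differentiation of (21) shows that $a_1(k)-a_2(k-p)$ does not depend on $k$, for a dense set of $p$. As before, $a_1(k)=m\cdot k$ and $a_2(k)=m\cdot k+a_0$. In the sense of distributions,
$$\dot\rho_{t_1}=-m\cdot\nabla\rho_{t_1},\qquad\dot f=-m\cdot\nabla f+a_0f. \tag{24}$$

The first identity gives $(m\cdot\nabla)b_{t_1}=-K_\theta*\dot\rho_{t_1}$. This field is continuous and has Gaussian decay, so $J_{t_1}$ is continuously differentiable along $m$. It also follows that
$$\dot b_{t_1}+(m\cdot\nabla)b_{t_1}=K_{\dot\theta}*\rho_{t_1}.$$
Apply the product rule to $f=e^{J_{t_1}}\rho_{t_1}$ in (24), and divide by $f$. We obtain
$$a_0=\dot J_{t_1}(x)+m\cdot\nabla J_{t_1}(x)=\int_0^\infty\omega\cdot(K_{\dot\theta}*\rho_{t_1})(x+r\omega)\,dr .$$
Differentiating along $\omega$ gives $\omega\cdot K_{\dot\theta}*\rho_{t_1}=0$. Varying $\omega$ yields $K_{\dot\theta}=0$, so $\dot\theta=0$.

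The energy estimate applied to (17) gives $\rho\in L^2(0,T;H^1)$. Since $\dot\theta=0$, both $\dot\rho$ and $m\cdot\nabla\rho$ solve
$$\partial_tw=\tfrac12\Delta w-\nabla\cdot\big(wb+\rho\,(K_\theta*w)\big).$$
Their sum vanishes at $t_1$ by (24). Lemma 10 gives $\dot\rho_0=-m\cdot\nabla\rho_0$. Taking first moments gives $m=0$, because every $\rho^\beta$ has mean zero. Thus $\dot\rho_0=0$, and A3(ii) gives $\dot\beta=0$. ∎

### B.5 From Identifiability to Recovery

On $\{\nu_N\in\mathcal N_{\kappa,B}\}$, the true model with error law $\nu_N$ is feasible in (8). Let $L_{\rm fit}$ be the fitted model transform. The triangle inequality, Lemma 4, and Markov's inequality give
$$\big\|L_{\rm fit}\,\mathcal L\hat\nu-L_{K^\star,\rho_0}\mathcal L\nu_N\big\|_{\mathcal H}^2\le4\big\|\widehat L_N-L_{K^\star,\rho_0}\mathcal L\nu_N\big\|_{\mathcal H}^2\le\frac{C_0}{N\delta} \tag{25}$$
with probability at least $1-\delta-\delta_{\rm obs}$.

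*Proof of Theorem 1.* Part (i) is Proposition 11. For part (ii), set
$$\Omega(s):=\sup\big\{\|K-\tilde K\|_\infty:\ \|L_{K,\rho}\mathcal L\nu-L_{\tilde K,\tilde\rho}\mathcal L\tilde\nu\|_{\mathcal H}^2\le C_0s\big\},$$
where both triples range over $\mathcal K\times\mathcal P\times\mathcal N_{\kappa,B}$. If $\Omega(s)$ did not tend to zero, compactness and continuity would give two triples with equal transforms and different kernels. This contradicts (i). Now apply (25). ∎

*Proof of Theorem 2.* By (25), it suffices to prove
$$|\vartheta-\vartheta^\star|\le C\,\|L_\vartheta\mathcal L\tilde\nu-L_{\vartheta^\star}\mathcal L\nu\|_{\mathcal H}\qquad\text{for all }\vartheta\in\Theta,\ \nu,\tilde\nu\in\mathcal N_{\kappa,B}. \tag{26}$$

**Part (i): short-range dictionary.** By Lemma 6, almost every $\vartheta^\star$ is regular and has $\theta^\star\ne0$. Suppose (26) fails at such a parameter. Then there are $\vartheta_j\ne\vartheta^\star$ and $\nu_j,\tilde\nu_j$ with
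$$\|L_{\vartheta_j}\mathcal L\tilde\nu_j-L_{\vartheta^\star}\mathcal L\nu_j\|_{\mathcal H}\le|\vartheta_j-\vartheta^\star|/j. \tag{27}$$
Pass to a subsequence on which all three sequences converge. Proposition 11 shows that $\vartheta_j\to\vartheta^\star$. Lemma 7 then gives a unit direction satisfying the hypotheses of Proposition 12, which is a contradiction.

**Part (ii): bounded dictionary.** We first choose $\Delta_0$. For $s\in(0,T]$ and real $k$, put
$$R^s_\theta(k):=\frac1s\operatorname{Cov}\big(e^{k\cdot\bar X(0)},\bar X(s)-\bar X(0)\big)=\frac1s\int_0^s\mathbb E\big[(e^{k\cdot\bar X(0)}-G_0(k))\,b_t(\bar X(t))\big]dt.$$
As $s\downarrow0$, this tends to $\operatorname{Cov}\big(e^{k\cdot\bar X(0)},(K_\theta*\rho_0)(\bar X(0))\big)$. The limit is linear in $\theta$. By hypothesis, it vanishes for all $k$ only when $\theta=0$. Finitely many values of $k$ therefore make the limit map injective.

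By Lemma 5 and (15), $R^s_\theta(k)$ has local holomorphic extensions in $\theta$ that are bounded uniformly in $s$. Vitali's theorem gives convergence in $C^1$ on a closed ball containing $\Theta$. Hence there is $\Delta_0>0$ such that, for $s\le\Delta_0$, the map $\theta\mapsto R^s_\theta$ and its derivative are injective on this ball.

Fix $\Delta t\le\Delta_0$ and a regular $\theta^\star$. Suppose (26) fails for every $\kappa>0$. Then (27) holds for some $\theta_j\ne\theta^\star$ and $\nu_j,\tilde\nu_j\in\mathcal N_{1/j,B}$. Both error transforms tend to one. Since $L_\theta$ determines $R_\theta^{\Delta t}$, we have $\theta_j\to\theta^\star$. Lemma 7, with $V=1$, gives a unit direction for which $H=\dot L/L$ is entire and polynomially bounded. Thus $H$ is a polynomial.

To bound its degree, write $\dot L(\xi)=\mathbb E[e^{\xi\cdot\bar{\mathbf X}}S]$, where $S=\int_0^T\dot b_t(\bar X(t))\cdot dW(t)$. For real $\xi$, Jensen's inequality and Girsanov's theorem give
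$$\pm H(\xi)\le\log\frac{\mathbb Ee^{\xi\cdot\bar{\mathbf X}\pm S}}{L(\xi)}\le C+\log\frac{L[\rho_0,b\pm\dot b](\xi)}{L[\rho_0,b](\xi)}\le C(1+|\xi|).$$
The last step holds because a bounded real drift changes the driftless transform by a factor $e^{O(|\xi|)}$. Hence $H$ is affine.

The law of the first frame does not depend on $\theta$, so $H(\xi_1,0)=0$. Therefore $\dot L=(m\cdot\xi_2)L$ for some $m$. Differentiation in $\xi_2$ gives
$$\partial_u\,\mathbb E\big[e^{k\cdot\bar X(0)}\bar X(\Delta t)\big]=m\,G_0(k)\qquad\text{for all real }k.$$
Combining this with the case $k=0$ yields $\partial_uR_{\theta}^{\Delta t}=0$ at $\theta^\star$. This contradicts the choice of $\Delta_0$. So (26) holds for some $\kappa_0>0$, and hence for all smaller $\kappa$. ∎

*Proof of Theorem 3.* **Part (i).** Take independent particle systems $(\mathbf X_i)$ and $(\tilde{\mathbf X}_i)$ with kernels $K$ and $\tilde K$, and set $Y_i=\mathbf X_i+\tilde{\mathbf X}_i$. Either system can be regarded as the error array for the other. Each frame of either system has Laplace transform at most $\Lambda e^{(\ell^2+T)|k|^2/2+C|k|}$. Average this bound over $k\sim N(0,\kappa^{-2}I_d)$ and sum over the frames. This gives the required exponential moment when $\kappa^2>\ell^2+T$.

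**Part (ii).** We use a band-limited error law, a standard device in deconvolution. Choose an integer $r$ with $2r>a+1$. The function $(\sin x/x)^{2r}*\mathbf 1_{[0,\pi]}$ is comparable to $(1+|x|)^{-2r}$ and has a compactly supported Fourier transform. Take its normalized $D$-fold product, and rescale it to a density $\nu$ with $a$-th moment at most $\sigma_{\rm obs}^a/2$. Then
$$\nu(x-y)\le C(1+|y|)^{2rD}\nu(x). \tag{28}$$

Let $P_\theta$ be the law of $\bar{\mathbf X}$ for the kernel $\theta\Phi$, and let $\mathcal F$ denote the Fourier transform. The law $P_0$ is Gaussian, so $\mathcal FP_0$ has no zeros. Choose a real even $\chi\in C_c^\infty$ equal to one on the support of $\mathcal F\nu$, and define $s_\theta$ by
$$\mathcal Fs_\theta=\chi\,(\mathcal FP_\theta/\mathcal FP_0-1).$$
This function is real and has integral zero. It tends to zero in the Schwartz space as $\theta\to0$, because the entire transforms converge locally uniformly by Lemma 4. By (28), $|\nu*s_\theta|\le\nu$ for some $\theta\ne0$. Thus $\nu_\theta:=\nu+\nu*s_\theta$ is a probability density bounded by $2\nu$, and
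$$P_0*\nu_\theta=P_\theta*\nu.$$

For the zero kernel with errors $\nu_\theta$, the data therefore have law $Q_N^0=(P_\theta*\nu)^{\otimes N}$. Let $Q_N$ be their law for the kernel $\theta\Phi$ with errors $\nu$. Data processing and Girsanov's theorem give
$$\operatorname{KL}(Q_N\,\|\,Q_N^0)\le\frac12\sum_i\int_0^T\mathbb E\Big|\frac1N\sum_{j\ne i}\theta\Phi(X_i-X_j)-b_t(X_i)\Big|^2dt\le C.$$
Indeed, each expectation is $O(1/N)$: use (14) to pass to the independent copies, and then condition on $\bar X_i$.

Consequently, $Q_N(A)\le(C+\log2)/\log(1/Q_N^0(A))$ for every event $A$. An estimator that tends to zero in $Q_N^0$-probability also tends to zero in $Q_N$-probability, although the true coefficient under $Q_N$ is $\theta\ne0$. ∎
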